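# The Exact Limit of Accuracy for Equilibrium Problems and Fixed Point Problems Solved from Scalar Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strongly convergent algorithms for equilibrium and fixed point problems treat proximal steps and operator values as exactly known elements of a Hilbert space. We determine what can be guaranteed in a separable Hilbert space when an algorithm can only ask for the numbers $f(x,y)$ and $\langle Ux,y\rangle$, finitely many per iteration. The algorithm may be adaptive and randomized, and only has to be measurable. The bifunction $f$ is pseudomonotone and of Lipschitz type, with convexity and continuity assumptions, and $U$ is quasi-nonexpansive and demiclosed. On a bounded closed convex set $C$, the optimal limiting distance to the solution set that can be guaranteed with probability $\eta$ is $\frac12\chi_{\lfloor 1/\eta\rfloor}(C)$. Here $\chi_k$ is defined by $k$ Szlenk derivations, and $\chi_1$ is the Hausdorff measure of noncompactness. If $C$ is bounded and noncompact and the iterates must almost surely stay near a single solution, the optimal error is half the Chebyshev radius. In this model, strong convergence on the whole class is possible exactly when $C$ is boundedly compact, and the same holds for weak convergence. All lower bounds hold already for convex quadratic problems.

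**Keywords:** equilibrium problem, fixed point problem, strong convergence, Galerkin method, Szlenk index, randomized algorithm.

**AMS Subject Classification:** 65J15; 47J25; 47H08; 65Y20; 46B20.

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a separable real Hilbert space $H$. The equilibrium problem [5] for a bifunction $f:H\times H\to\mathbb R$ is

$$\text{find } x^*\in C \text{ with } f(x^*,y)\ge 0\quad\text{for all } y\in C. \tag{1.1}$$

The fixed point problem for a mapping $U:H\to H$ is

$$\text{find } x^*\in H \text{ with } Ux^*=x^*. \tag{1.2}$$

We write $\Omega=EP(f,C)\cap Fix(U)$ for the set of common solutions.

The classical iterations for these problems converge weakly, and they can fail to converge in norm [6, 8]. Much work has therefore gone into strongly convergent modifications, such as the viscosity methods of [15, 17]. Hieu [7] follows two proximal steps for $f$, which produce a point $z_n$, by the damped Mann step

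$$x_{n+1}=(1-\alpha_n-\beta_n)z_n+\beta_nUz_n .$$

For a pseudomonotone Lipschitz-type bifunction and a demiclosed quasi-nonexpansive mapping, he obtains norm convergence to the least-norm point of $\Omega$.

Such results matter only in infinite dimensions, where each proximal step and each value of $U$ is itself an infinite computation. The experiment in $L^2[0,1]$ reported in [7], for instance, is run on a discretization. One might expect that a discretization refined suitably along the iterations recovers strong convergence. We ask whether this is so when no estimate of the discretization error is supplied.

Several related obstructions are known. Seidman [13] showed that a particular projection method can diverge on an ill-posed linear equation. Bakushinskii [1] showed that regularization from noisy data requires knowledge of the noise level. Neumann [11] classified the computational content of fixed point theorems when operator values are available to any accuracy in norm.

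The closest result that we know is due to Ben-Artzi, Colbrook, Hansen, Nevanlinna and Seidel [4]. They show that general invertible linear systems in $\ell_2$ cannot be solved from their matrix entries by a single limit. This does not settle the convex case, since an invertible positive semidefinite operator is coercive and Galerkin's method then converges. None of these works determines the accuracy that remains attainable.

In this paper we determine it for every bounded $C$, allowing all measurable adaptive randomized methods that use exact scalar evaluations. Under assumptions A1–A5 of Section 3, the optimal limiting distance to $\Omega$ at success probability $\eta$ is

$$\tfrac12\,\chi_{\lfloor1/\eta\rfloor}(C). \tag{1.3}$$

For the unit ball of an infinite dimensional space this is $1/\big(2\sqrt{\lfloor1/\eta\rfloor}\big)$. We also find the optimal error relative to a single solution. It follows that scalar evaluations permit a strong convergence theorem for this class only on sets where weak and strong convergence already coincide. This does not contradict [7], whose algorithm uses more information. Remark 1 shows that, for variational inequalities, access to norms is enough to remove the obstruction.

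Our upper bounds combine Minty's argument [9] and the half-spaces attached to a quasi-nonexpansive mapping, as in [3], with a new damping step. The lower bounds use the idea of a resisting oracle [10], which we nest along Szlenk's derivation [14], and Gaussian conditioning under adaptive information [16]. The dependence on $\lfloor 1/\eta\rfloor$ has a precedent in Pitt's theorem on probabilistic inductive inference [12].

Section 2 fixes the geometric notions and the model of computation. Section 3 presents the algorithm, states the theorems and proves their positive parts. Section 4 proves the lower bounds, and Section 5 gives examples.

## 2 Preliminaries

Fix an orthonormal basis of $H$. Let $P_N$ be the projection onto the span of its first $N$ vectors, and put $Q_N=I-P_N$. If $x_j\rightharpoonup x$, then for each $N$

$$\|Q_Nx_j\|^2=\|Q_Nx\|^2+\|x_j-x\|^2+o(1). \tag{2.1}$$

The set $C$ is *boundedly compact* if its intersection with every closed ball is compact. For bounded $C$, the *Chebyshev radius* $r(C)$ is the radius of the smallest closed ball containing $C$. The *Hausdorff measure of noncompactness* $\chi(C)$ is the infimum of the radii for which finitely many balls cover $C$. It satisfies $\chi(C)=\lim_N\sup_{x\in C}\|Q_Nx\|$; see [2].

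For a bounded set $K$ and $\varepsilon>0$, we use the following sequential form of the Szlenk derivation:

$$s_\varepsilon(K)=\{x\in K:\ \text{there are } x_j\in K \text{ with } x_j\rightharpoonup x,\ \liminf_j\|x_j-x\|\ge\varepsilon\}.$$

It increases with $K$ and decreases with $\varepsilon$. Let $s^k_\varepsilon$ be its $k$-th iterate, with $s_\varepsilon^0(K)=K$, and put

$$\chi_k(C)=\sup\{\varepsilon>0:\ s_\varepsilon^k(C)\neq\emptyset\},\qquad \sup\emptyset=0 .$$

**Lemma 1.** *(i) If $K$ is weakly compact, so is $s_\varepsilon(K)$.*

*(ii) If $C$ is bounded, then $\chi(C)/k\le\chi_k(C)\le\chi(C)/\sqrt k$. In particular $\chi_1(C)=\chi(C)$, and $\chi_k(C)=0$ if and only if $C$ is compact.*

*Proof.* (i) The weak topology of $K$ is metrizable. Let $x_i\in s_\varepsilon(K)$ and $x_i\rightharpoonup x$. Choose $y_i\in K$ with

$$\|P_i(y_i-x_i)\|<1/i,\qquad |\langle y_i-x_i,x_i-x\rangle|<1/i,\qquad \|y_i-x_i\|>\varepsilon-1/i .$$

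Then $y_i\rightharpoonup x$ and $\liminf\|y_i-x\|\ge\varepsilon$.

(ii) By (2.1), each derivation lowers the supremum of $\|Q_Nx\|^2$ by at least $\varepsilon^2$. This gives the upper bound.

For the lower bound, let $\chi=\chi(C)>0$ and choose $v_N\in C$ with $\|Q_Nv_N\|\to\chi$. Along a subsequence, $v_N\rightharpoonup v$ and $\liminf\|v_N-v\|\ge\chi$. Replacing one summand $v/k$ by $v_N/k$ shows, by induction on $m\le k$, that $\frac{k-m}{k}C+\frac mk v\subset s^m_{\chi/k}(C)$. ∎

We next describe the model. A *question* asks for one of the numbers $f(x,y)$ or $\langle Ux,y\rangle$, where $x,y\in H$ are arbitrary. It is answered exactly.

A *method* draws a random seed from an arbitrary probability space. At step $n$ it asks one question and then outputs a point $x_n\in H$. Questions and outputs are measurable functions of the seed and of the answers received so far. These functions may depend on $C$ in any way, and there is no limit on memory or arithmetic.

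A procedure that asks a variable finite number of questions per iteration fits this definition, since it can repeat its last output in between.

For the lower bounds we need only a small class. Let

$$Ax=B(x-p),\qquad p\in C,\quad B \text{ compact and self-adjoint},\quad 0\le B\le I. \tag{2.2}$$

Such a map can be presented in three ways:

- as a variational inequality, with $f(x,y)=\langle Ax,y-x\rangle$ and $U=I$;
- as a quadratic minimization problem, with $f(x,y)=\langle A(\frac{x+y}2),y-x\rangle$ and $U=I$;
- as a fixed point problem, with $f=0$ and $U=I-A$.

Fix any one presentation and call the result a *linear problem*. Its solution set is $C\cap(p+\ker B)$. We call it *injective* if $B$ is injective, in which case $\Omega=\{p\}$.

Every question about a linear problem can be answered from one number $\langle Ax,y\rangle$. Also, the compression of $A$ to a finite dimensional subspace is determined by finitely many questions. Our lower bounds therefore cover adaptive Galerkin procedures, even those that solve their subproblems exactly.

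## 3 Algorithm and convergence analysis

Let $\mathcal P(C)$ be the class of pairs $(f,U)$ satisfying the following assumptions.

- **A1.** $f(x,x)=0$ on $C$, and $f$ is pseudomonotone on $C$, that is, $f(x,y)\ge0$ implies $f(y,x)\le0$.
- **A2.** There are $c_1,c_2>0$ with $f(x,y)+f(y,z)\ge f(x,z)-c_1\|x-y\|^2-c_2\|y-z\|^2$ on $C$.
- **A3.** For $x\in C$, $f(x,\cdot)$ is convex on $C$. It is Lipschitz on bounded subsets of $C$, uniformly for $x$ in bounded subsets of $C$.
- **A4.** For $y\in C$, $f(\cdot,y)$ is upper semicontinuous along segments in $C$.
- **A5.** $\Omega\ne\emptyset$. The mapping $U$ is quasi-nonexpansive, that is, $\|Ux-p\|\le\|x-p\|$ for $p\in Fix(U)$. It is also demiclosed, that is, $x_j\rightharpoonup x$ and $x_j-Ux_j\to0$ imply $Ux=x$.

Assumption A3 strengthens the lower semicontinuity required in [7], while A2 and A4 are weaker than their counterparts there. The class contains all linear problems and all solvable Lipschitz pseudomonotone variational inequalities. Our methods do not need to know any of the constants.

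Fix a dense sequence $\{d_j\}$ in $C$. For $x\in C$, define

$$\varphi_{j,n}(x)=\max\Big\{f(d_j,x),\ \langle d_j-Ud_j,x-d_j\rangle+\tfrac12\|P_n(d_j-Ud_j)\|^2\Big\},$$

$$V_n(x)=\max\big(\{0\}\cup\{\varphi_{j,n}(x):\ j\le n,\ \|d_j\|\le\|x\|+1\}\big).$$

Computing $V_n(x)$ takes finitely many questions. As $n\to\infty$, the functions $\varphi_{j,n}$ increase uniformly to a continuous convex function $\varphi_j$.

**Algorithm 1** (Tail-damping algorithm for bounded $C$).

**Initialization:** Choose $k\ge1$ and $\varepsilon>\chi_k(C)$. Draw $i$ uniformly from $\{0,\dots,k-1\}$ and set $K=s^i_\varepsilon(C)$, or $K=C$ if that set is empty. Choose a dense sequence $\{q_l\}$ in $K$.

**Iterative Steps:** For $n=1,2,\dots$:

*Step 1.* Let $w_n$ be the first minimizer of $V_n$ among $q_1,\dots,q_n$.

*Step 2.* Let $N(n)$ be the least $N\ge0$ with $\|Q_Nw_n\|\le\varepsilon$, and set

$$x_n=w_n-\tfrac12Q_{N(n)}w_n .$$

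For $k=1$ the algorithm is deterministic. Our main result says that its guarantee is optimal.

**Theorem 1.** *Let $C$ be bounded, $0<\eta\le1$ and $k=\lfloor1/\eta\rfloor$.*

*(i) If $\varepsilon>\chi_k(C)$, then on every problem in $\mathcal P(C)$, Algorithm 1 satisfies*

$$\Pr\Big(\limsup_n\operatorname{dist}(x_n,\Omega)\le\varepsilon/2\Big)\ge\eta .$$

*(ii) If $0\le a<\chi_k(C)/2$, then for every method there is an injective linear problem on which*

$$\Pr\Big(\limsup_n\|x_n-p\|\le a\Big)<\eta .$$

If the iterates must stay near one solution, a different constant appears.

**Theorem 2.** *Let $C$ be bounded and noncompact.*

*(i) There is a deterministic method such that, on every problem in $\mathcal P(C)$, some $p\in\Omega$ satisfies $\limsup_n\|x_n-p\|\le r(C)/2$.*

*(ii) If $0\le a<r(C)/2$, then for every method there is a linear problem on which, with positive probability, $\limsup_n\|x_n-p\|>a$ for all $p\in\Omega$.*

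The next two results allow unbounded sets.

**Theorem 3.** *The following statements are equivalent.*

*(a) $C$ is boundedly compact.*

*(b) Some deterministic method converges in norm to the least-norm solution on every problem in $\mathcal P(C)$.*

*(c) For some $\eta>0$, some method converges in norm to the solution with probability at least $\eta$ on every injective linear problem.*

*(d) Some method almost surely converges weakly to a solution on every linear problem.*

**Theorem 4.** *Let $C=H$ be infinite dimensional. No method almost surely converges weakly to the solution on every injective linear problem. If $0\le\lambda<1$, no method almost surely satisfies $\limsup_n\|x_n-p\|\le\lambda\|p\|$ on every such problem.*

The constant output $x_n=0$ achieves $\lambda=1$. On the whole space it therefore has the best possible relative guarantee.

The positive statements rest on one lemma.

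**Lemma 2.** *Let $(f,U)\in\mathcal P(C)$.*

*(i) For each $p\in\Omega$ there is $M$ such that $V_n(x)\le M\|x-p\|$ for all $n$ and all $x\in C$ with $\|x-p\|\le1$.*

*(ii) If $w_l\in C$, $w_l\rightharpoonup x$, $n_l\to\infty$ and $V_{n_l}(w_l)\to0$, then $x\in\Omega$.*

*(iii) $\Omega=\{x\in C:\varphi_j(x)\le0\text{ for all }j\}$. In particular, $\Omega$ is closed and convex.*

*(iv) Let $K\subset C$ be weakly compact with $K\cap\Omega\ne\emptyset$. Then all weak cluster points of the sequence $\{w_n\}$ in Step 1 belong to $K\cap\Omega$.*

*Proof.* Let $p\in\Omega$. By A1, $f(d_j,p)\le0$. Expanding $\|Ud_j-p\|^2\le\|d_j-p\|^2$ gives

$$\langle d_j-Ud_j,p-d_j\rangle+\tfrac12\|d_j-Ud_j\|^2\le0 .$$

Thus $\varphi_{j,n}(p)\le\varphi_j(p)\le0$. Now (i) follows from A3 and the bound $\|d_j-Ud_j\|\le2\|d_j-p\|$.

For (ii), fix $j$ with $\|d_j\|<\|x\|+1$. Since $\liminf\|w_l\|\ge\|x\|$, this index occurs in $V_{n_l}(w_l)$ for all large $l$. Weak lower semicontinuity gives $\varphi_j(x)\le0$. Hence

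$$f(d_j,x)\le0,\qquad \|d_j-Ud_j\|\le2\|d_j-x\| .$$

Letting $d_j$ approach $x$ and using A5, we obtain $Ux=x$.

If $y\in C$ and $\|y\|<\|x\|+1$, apply A2 to the triple $(y,d_j,x)$ and let $d_j$ approach $y$. This yields $f(y,x)\le c_2\|y-x\|^2$. Now take any $y\in C$ and put $y_t=x+t(y-x)$. For small $t>0$,

$$0=f(y_t,y_t)\le t f(y_t,y)+(1-t)c_2t^2\|y-x\|^2 .$$

Dividing by $t$ and using A4 gives $f(x,y)\ge0$. This proves (ii).

One inclusion in (iii) was shown above, and the other is (ii) for a constant sequence. In (iv), part (i) and the density of $\{q_l\}$ give $V_n(w_n)\to0$, so (ii) applies. ∎

**Proof of Theorem 1(i).** Since $s^k_\varepsilon(C)=\emptyset$, there is a largest $i\le k-1$ such that $s^i_\varepsilon(C)$ meets $\Omega$. The algorithm draws this index with probability $1/k\ge\eta$. Assume that it does.

By Lemmas 1(i) and 2(iv), every subsequence has a further subsequence along which $w_n\rightharpoonup p\in K\cap\Omega$ and $\|w_n-p\|\to\sigma$ for some $\sigma$. Since $p\notin s_\varepsilon(K)$, we have $\sigma<\varepsilon$. By (2.1),

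$$\|Q_Nw_n\|^2\to\|Q_Np\|^2+\sigma^2,$$

and this limit is less than $\varepsilon^2$ when $N$ is large. So $N(n)$ is bounded along the subsequence, and we may assume that it equals a constant $N$. Then

$$x_n-p=P_N(w_n-p)+\tfrac12Q_N(w_n-p)-\tfrac12Q_Np .$$

Consequently,

$$\|x_n-p\|^2\to\tfrac14\big(\sigma^2+\|Q_Np\|^2\big)=\tfrac14\lim\|Q_Nw_n\|^2\le\varepsilon^2/4 .$$

The original subsequence was arbitrary, so the assertion follows. ∎

**Proof of Theorem 2(i).** Let $c$ be the centre of the smallest ball containing $C$. Run Step 1 with $K=C$ and output $x_n=(w_n+c)/2$. For $p=P_\Omega c$,

$$4\|x_n-p\|^2=\|w_n-c\|^2+4\langle w_n-p,c-p\rangle .$$

The first term is at most $r(C)^2$. The second has nonpositive upper limit by Lemma 2(iv). ∎

**Proof of Theorem 3, (a)⇒(b).** Choose a finite $n^{-2}$-net in $\{x\in C:\|x\|\le n\}$. Output a net point of least norm among those with $V_n\le1/n$, or $d_1$ if there is none.

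By Lemma 2(i), for large $n$ a net point within $n^{-2}$ of $P_\Omega0$ qualifies. So $\limsup\|x_n\|\le\|P_\Omega0\|$. All weak cluster points lie in $\Omega$ by Lemma 2(ii), and hence equal $P_\Omega0$. Together with the bound on the norms, this gives $x_n\to P_\Omega0$. ∎

**Remark 1.** Let $C$ be bounded, and let $(f,U)\in\mathcal P(C)$ with $f(x,y)=\langle Ax,y-x\rangle$. Suppose that one may also ask for $\|Ax\|$ and $\|Ux\|$. Then strong convergence is possible.

Indeed, by Pythagoras' theorem one can now compute $Ad_j$ and $Ud_j$ to any prescribed accuracy in norm. At step $n$, this gives continuous convex approximations of $\varphi_1,\dots,\varphi_n$ with error at most $1/n$ on $C$. Output the least-norm point of $C$ at which all these approximations are at most $1/n$. Its norm is at most $\|P_\Omega0\|$, and all weak cluster points lie in $\Omega$ by Lemma 2(iii). The outputs therefore converge to $P_\Omega0$.

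## 4 Optimality of the algorithm

The lower bounds come from temporarily moving the solution, waiting until the method follows it, and then returning it almost to its old position without the method noticing. A small Gaussian perturbation hides the return, even from exact questions chosen at random. We fix a method throughout this section.

### 4.1 A family of random problems

Let $C$ be bounded and $0<\gamma<1$. Let $C_0\subset C$ be a countable set that is not relatively compact. After a translation, assume $0\in C_0$. Put $X=\operatorname{span}C_0$. The Gram–Schmidt process gives an orthonormal sequence $\{e_i\}_{i\ge1}$ with linear span $X$.

Each $e_i$ is a positive multiple of a difference of two points of $\operatorname{conv}C_0$. Hence $\operatorname{conv}C_0$ contains a segment $m_i+[-\mu_i,\mu_i]e_i$ with $0<\mu_i\le1$. Put

$$c=\sum_i2^{-i}m_i,\qquad\kappa_i=\gamma2^{-i}\mu_i,$$

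$$\Pi=\Big\{\sum_i t_ie_i:\ |t_i|\le\kappa_i\Big\},\qquad Z=\gamma c+(1-\gamma)\operatorname{conv}C_0 .$$

The set $\Pi$ is compact, lies in the ball of radius $\gamma$, and contains a positive multiple of every vector of $X$. The set $Z$ is convex, and

$$\overline Z+\Pi\subset C,\qquad Z-Z\subset X. \tag{4.1}$$

When $C=H$, we instead take any orthonormal basis $\{e_i\}$, its linear span $Z=X$, and $\kappa_i=\gamma2^{-i}$. The same properties hold.

All operators below act on $\overline X$. If $\overline X\ne H$, we extend each problem by a fixed compact injective operator $0\le B_1\le I$ on $X^\perp$. A question about the extension is then a question about the original map plus a known constant.

Fix $0<\nu\le1/2$ and define

$$L_0e_i=\nu2^{-i}e_i,\qquad\tau_i=\nu2^{-i}\kappa_i/4,\qquad\Sigma=L_0(\tfrac12\Pi)=\Big\{\sum_i u_ie_i:\ |u_i|\le2\tau_i\Big\}.$$

Let $\xi_i$ and $\xi_{ij}=\xi_{ji}$ $(i\le j)$ be independent standard normal variables, independent of the seed. Define a random vector $\beta$ and a random self-adjoint Hilbert–Schmidt operator $G$ by

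$$\beta_i=\zeta2^{-i}\tau_i\xi_i,\qquad G_{ij}=\zeta2^{-i-j}\tau_i\tau_j\xi_{ij}.$$

Choose $\zeta>0$ so small that the *good event*

$$|\beta_i|\le\tau_i\quad\text{and}\quad|G_{ij}|\le\tau_i\tau_j\qquad\text{for all }i,j$$

has probability at least $1-\gamma$. On this event $\|G\|\le1/2$, and $u=(I+G)^{-1}\beta$ satisfies $\|u\|\le1$. The identity $u=\beta-Gu$ then shows that $u\in\Sigma$.

A *state* is a pair $\theta=(L,z)$ such that

$$L\text{ is compact},\qquad\|L\|\le\tfrac12,\qquad\Sigma\subset L\Pi,\qquad z\in\overline Z .$$

We call $L$ *strict* if, in addition, it is injective, $\|L\|<1/2$, and $\Sigma\subset L(\vartheta\Pi)$ for some $0<\vartheta<1$. A state is *strict* if $L$ is strict and $z\in Z$. The operator $L_0$ is strict.

To a state we attach the random affine map

$$A_\theta x=L^*\big((I+G)L(x-z)-\beta\big).$$

On the good event, $u=Ly$ for some $y\in\Pi$. Hence

$$A_\theta x=L^*(I+G)L\,(x-p),\qquad p=z+y\in C,\qquad\|p-z\|\le\gamma. \tag{4.2}$$

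This has the form (2.2), and it is injective if $L$ is. We write $\Pr_\theta$ for probability with respect to both the seed and the Gaussian variables when the method is run on $A_\theta$.

We use two distances between states:

$$|\theta-\theta'|=\|L-L'\|+\|z-z'\|,$$

$$\Delta(\theta,\theta')=\|Lz-L'z'\|+\sum_i2^{-i}\|(L-L')e_i\| .$$

The states form a complete space for the first distance, because $\Pi$ is compact. Convergence in the pseudometric $\Delta$ is weaker. It means that the maps $x\mapsto L(x-z)$ converge pointwise.

**Lemma 3.** *Let $\theta=(L,z)$ be a state with $L$ injective. For every $n$ and every Borel set $W\subset H$, the function $\theta'\mapsto\Pr_{\theta'}(x_n\in W)$ is $\Delta$-continuous at $\theta$.*

*Proof.* Consider functionals $\ell(A)=\sum_r\langle Aa_r,b_r\rangle$, with finitely many terms, on the space of affine maps whose linear part is bounded and self-adjoint. The variables $\ell(A_\theta)$ are jointly Gaussian.

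We first show that $\ell(A_\theta)$ has positive variance unless $\ell=0$. Its random part is

$$\sum_r\langle GL(a_r-z),Lb_r\rangle-\Big\langle\beta,L\sum_rb_r\Big\rangle .$$

Suppose that its variance is zero. The second term then forces $\sum_r b_r=0$. The first forces $LSL^*=0$, where $S=\sum_r(a_r\otimes b_r+b_r\otimes a_r)$. Since $L$ is injective and $L^*$ has dense range, $S=0$. These two identities imply $\ell=0$.

Now let $\Delta(\theta_j,\theta)\to0$. Then $\ell(A_{\theta_j})\to\ell(A_\theta)$ in mean square for each $\ell$, so means and covariances converge.

Fix the seed and the first $i-1$ answers. They determine the functionals $\ell_1,\dots,\ell_i$ asked by the method. The conditional law of the next answer is given by the usual Gaussian regression formula for these functionals. This follows by induction on $i$: conditionally on the past, the process is Gaussian and the next functional is fixed.

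If $\ell_i$ is a linear combination of its predecessors, its answer is the same combination of the earlier answers under every state. Otherwise, discard the redundant predecessors. The covariance matrix of the remaining functionals together with $\ell_i$ is positive definite under $\theta$, and hence under $\theta_j$ for large $j$. The conditional laws are then nondegenerate normal laws with converging parameters.

In both cases, the total variation distance $T_{i,j}$ between the two conditional laws tends to zero. Comparing the two runs one answer at a time gives

$$\big|\Pr\nolimits_{\theta_j}(x_n\in W)-\Pr\nolimits_\theta(x_n\in W)\big|\le\sum_{i=1}^n\mathbb E_\theta T_{i,j}.$$

The right side tends to zero by dominated convergence. ∎

The next lemma hides a displacement $h$ by coupling it with a weakly small vector.

**Lemma 4.** *Let $L$ be strict and $h\in X$. Let $u_l\in\overline X$ satisfy $u_l\rightharpoonup0$ and $\|u_l\|\ge s>0$, and suppose that $\|L\|+\|Lh\|/s<1/2$. Define*

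$$L_lx=L\Big(x-\frac{\langle u_l,x\rangle}{\|u_l\|^2}\,h\Big).$$

*Then $L_l$ is strict for large $l$, and*

$$\|L_l-L\|\le\|Lh\|/s,\qquad L_lx\to Lx\ \text{ for all }x,\qquad L_l(h+u_l)\to0 .$$

*Proof.* Put $\phi_l=u_l/\|u_l\|^2$, so that $\phi_l\rightharpoonup0$ and $\|\phi_l\|\le1/s$. The first two relations follow at once. The third follows from the compactness of $L$ and the identity

$$L_l(h+u_l)=Lu_l-\langle\phi_l,h\rangle Lh .$$

For large $l$, the map $x\mapsto x-\langle\phi_l,x\rangle h$ has the inverse

$$y\mapsto y+\frac{\langle\phi_l,y\rangle}{1-\langle\phi_l,h\rangle}\,h .$$

The coefficient of $h$ tends to zero uniformly on the compact set $\Pi$. Since $h\in X$, for $\vartheta<\vartheta'<1$ this inverse eventually maps $\vartheta\Pi$ into $\vartheta'\Pi$. Hence $L_l$ is strict. ∎

**Lemma 5.** *Let $(L,z)$ be strict. Let $v_j\in Z$ satisfy $v_j\rightharpoonup z$ and $\|v_j-z\|\ge s>0$. Let $0<t<1$ and $\sigma>0$. There are $\rho>0$ and $j_0$ with the following property.*

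*If $j\ge j_0$ and $\hat\theta$ is a strict state with $|\hat\theta-(L,v_j)|<\rho$, then $\hat\theta$ is the $\Delta$-limit, as $l\to\infty$, of strict states*

$$\big(L_l,\ z+t(v_l-z)\big)\qquad\text{with}\qquad\|L_l-L\|<\sigma .$$

*Proof.* We may assume $\|L\|+\sigma<1/2$. Put $M=\sup_j\|v_j-z\|$, and choose $\rho$ with

$$\rho+\rho(M+2)/(ts)<\sigma .$$

Since $L$ is compact, $\|L(v_j-z)\|<\rho$ for all $j$ from some $j_0$ on.

Write $\hat\theta=(\hat L,\hat z)$ and put $h=z-\hat z$. Then $h\in X$ by (4.1), and

$$\|\hat Lh\|\le\|L(z-v_j)\|+\|\hat L-L\|M+\|v_j-\hat z\|\le\rho(M+2).$$

Apply Lemma 4 to $\hat L$, $h$ and $u_l=t(v_l-z)$. The resulting operators satisfy $\|L_l-L\|<\sigma$ and converge pointwise to $\hat L$. Moreover,

$$L_l(z+u_l)=L_l\hat z+L_l(h+u_l)\to\hat L\hat z .$$

This is the required $\Delta$-convergence. ∎

**Lemma 6.** *Suppose that strict states $\theta_0,\theta_1,\dots$ are constructed recursively. Suppose that at stage $r$ one can choose $n_r$, a Borel set $W_r$, and $\theta_{r+1}$ with $|\theta_{r+1}-\theta_r|$ as small as desired, such that*

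$$\Pr\nolimits_{\theta_{r+1}}(x_{n_r}\in W_r)>b .$$

*Then, for any $\tau>0$, the choices can be made so that all $\theta_r$ lie within $\tau$ of $\theta_0$ and converge in $|\cdot|$ to a state $\theta_\infty$ with the following properties: its operator is injective, and $\Pr_{\theta_\infty}(x_{n_r}\in W_r)>b$ for all $r$.*

*Proof.* We use nested closed balls, starting with the ball of radius $\tau$ about $\theta_0$. Choose $\theta_{r+1}$ in the interior of the current ball. Then choose a ball about it, of radius at most $2^{-r}$ and contained in the current ball, on which

$$\Pr\nolimits_\theta(x_{n_r}\in W_r)>b\qquad\text{and}\qquad\operatorname{dist}(e_i,\operatorname{ran}L^*)<2^{-r}\quad(i\le r).$$

The first condition holds near $\theta_{r+1}$ by Lemma 3. The second is an open condition and holds for every injective $L$.

The common point of the balls is the limit $\theta_\infty$. The adjoint of its operator has dense range, so the operator is injective. ∎

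### 4.2 The proof of Theorem 1(ii)

Suppose that, on every injective linear problem, the method satisfies $\limsup\|x_n-p\|\le a$ with probability at least $\eta$. Choose $\varepsilon>2a$ with $s_\varepsilon^k(C)\ne\emptyset$. By induction on $k$, collecting the witnessing sequences, we find a countable $C_0\subset C$ with $s^k_\varepsilon(C_0)\neq\emptyset$.

Use Section 4.1 with this set and $\nu=1/2$. Put $a'=a+2\gamma$ and $\eta'=(1-\gamma)\eta$. Take $\gamma$ small enough that we can fix $\varepsilon_0$ with

$$2a'<\varepsilon_0<(1-\gamma)\varepsilon .$$

By (4.2), Fubini's theorem and Fatou's lemma, every state $\theta=(L,z)$ with injective $L$ satisfies

$$\liminf_n\Pr\nolimits_\theta(\|x_n-z\|\le a')\ge\eta'. \tag{4.3}$$

Put $D_m=\bigcup_{\varepsilon'>\varepsilon_0}s^m_{\varepsilon'}(Z)$. Then $D_0=Z$ and $D_k\ne\emptyset$. For $y\in Z$, the map $x\mapsto(1-t)x+ty$ sends $s^m_{\varepsilon'}(Z)$ into $s^m_{(1-t)\varepsilon'}(Z)$. Hence

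$$z\in D_m\quad\Longrightarrow\quad(1-t)z+tZ\subset D_m\ \text{ for all small }t>0. \tag{4.4}$$

**Claim.** *Let $\theta=(L,z)$ be strict with $z\in D_m$. Let $F$ be a finite dimensional subspace, $\delta>0$ and $\bar n\in\mathbb N$. Then there are a strict state $\theta'$ with $|\theta'-\theta|<\delta$ and an index $n\ge\bar n$ such that*

$$\Pr\nolimits_{\theta'}\big(\|P_F(x_n-z)\|\le a'+\delta\big)>(m+1)\eta'-\delta. \tag{4.5}$$

We argue by induction on $m$. For $m=0$, take $\theta'=\theta$ and use (4.3). Let $m\ge1$, and choose $0<\tau\le\delta/3$ with $2a'+2\tau<\varepsilon_0$.

*Construction.* Starting from $\theta_0=\theta$, we construct strict states $\theta_r=(L^{(r)},z_r)$ with $z_r\in D_m$.

Given $\theta_r$, choose $v_j\in D_{m-1}$ with $v_j\rightharpoonup z_r$ and $\|v_j-z_r\|>\varepsilon_0$. Take $t$ and $\sigma$ as small as desired, with $t$ as in (4.4). Lemma 5 supplies $\rho$ and $j_0$, and we may assume $\rho\le\tau$. Choose $j\ge j_0$ so that $w_r=v_j$ satisfies $\|P_F(w_r-z_r)\|\le\tau$. Put

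$$F_r=F+\mathbb R(w_r-z_r),\qquad W_r=\{x:\ \|P_{F_r}(x-w_r)\|\le a'+\tau\}.$$

Apply the induction hypothesis to the state $(L^{(r)},w_r)$, the subspace $F_r$ and the tolerance $\rho$. It gives a strict $\hat\theta$ with $|\hat\theta-(L^{(r)},w_r)|<\rho$ and an index $n_r\ge r$ such that

$$\Pr\nolimits_{\hat\theta}(x_{n_r}\in W_r)>m\eta'-\tau. \tag{4.6}$$

By Lemmas 5 and 3, inequality (4.6) also holds for a strict state $\theta_{r+1}$ with

$$z_{r+1}=z_r+t(v_l-z_r)\in D_m,\qquad\|L^{(r+1)}-L^{(r)}\|<\sigma .$$

Since $t$ and $\sigma$ were arbitrarily small, Lemma 6 applies. We obtain a limit $\theta_\infty=(L_\infty,z_\infty)$ with $L_\infty$ injective, for which (4.6) holds for every $r$. All these states lie within $\tau$ of $\theta$.

*Adding the probabilities.* Let $W$ be the closed ball of radius $a'$ about $z_\infty$. By (4.3), we can fix $r\ge\bar n$ such that

$$\Pr\nolimits_{\theta_\infty}(x_{n_r}\in W)>\eta'-\tau,\qquad\|z_\infty-z_r\|\le\tau .$$

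The sets $W$ and $W_r$ are disjoint, because a common point would give

$$\varepsilon_0<\|w_r-z_r\|=\|P_{F_r}(w_r-z_r)\|\le2a'+2\tau .$$

Both sets lie in $\{x:\|P_F(x-z)\|\le a'+3\tau\}$. Adding their probabilities gives (4.5) for $\theta_\infty$ and $n=n_r$. By Lemma 3, it also holds for the strict state $\theta_q$ when $q$ is large. This proves the claim.

Apply the claim with $m=k$ to $(L_0,z)$, where $z\in D_k$, and let $\delta\to0$. We obtain $(k+1)(1-\gamma)\eta\le1$. Letting $\gamma\to0$ gives $(k+1)\eta\le1$, which contradicts $k=\lfloor1/\eta\rfloor$. ∎

### 4.3 The proofs of Theorems 2(ii), 3 and 4

When solutions need not be unique, a method can be forced to circulate among prescribed regions.

**Lemma 7.** *Let $C$ be bounded and noncompact. Let $y_1,\dots,y_m\in C$ and $\delta>0$, and let $W_1,\dots,W_m$ be Borel sets. Suppose that for each $i$, on every injective linear problem with $\|p-y_i\|\le\delta$, almost surely $x_n\in W_i$ for all large $n$. Then there is a linear problem on which, with positive probability, $\{x_n\}$ visits every $W_i$ infinitely often.*

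*Proof.* After a translation, there are $b_l\in C$ with $b_l\rightharpoonup0$ and $\|b_l\|\ge s>0$. Choose $\gamma$ with

$$(2m+1)\gamma<1,\qquad\gamma(2\operatorname{diam}C+1)\le\delta .$$

For $r\ge0$, put $t_r=\gamma(1-\gamma)2^{-r-1}$ and $\rho_r=2^{-r-3}t_rs/m$. Use Section 4.1 with $C_0=\{0,y_1,\dots,y_m,b_1,b_2,\dots\}$. Take $\nu$ so small that $\|L_0\|<1/4$ and $\|L_0\|\operatorname{diam}C<\rho_0$.

We construct strict operators $L^{(r)}$, with $L^{(0)}=L_0$, and points

$$y_i^0=\gamma c+(1-\gamma)^2y_i,\qquad y_i^{r+1}=y_i^r+t_rb_{l(i,r)},$$

such that

$$\|L^{(r)}(y_i^r-y_j^r)\|<\rho_r\ \text{ for all }i,j,\qquad\|L^{(r+1)}-L^{(r)}\|\le2^{-r-3}. \tag{4.7}$$

For any choice of the indices, $y^r_i\in Z$ and $\|y_i^r-y_i\|\le2\gamma\operatorname{diam}C$. Let $i(r)$ run cyclically through $1,\dots,m$, and put $z_r=y^r_{i(r)}$ and $\theta_r=(L^{(r)},z_r)$.

Given $\theta_r$, the hypothesis and (4.2) provide $n_r\ge r$ with

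$$\Pr\nolimits_{\theta_r}(x_{n_r}\in W_{i(r)})>1-2\gamma. \tag{4.8}$$

By Lemma 3, this inequality persists for all states at $\Delta$-distance at most some $\delta_r>0$ from $\theta_r$. For $r\ge1$ we take $\delta_r\le\delta_{r-1}/2$.

Apply Lemma 4 successively for $i=1,\dots,m$, with $h=y_i^r-z_r$ and $u_l=t_rb_l$, choosing a large index $l=l(i,r)$ each time. By pointwise convergence, each application preserves any finite list of strict inequalities concerning the images of fixed vectors. Each application therefore changes the operator by at most $\rho_r/(t_rs)$ in norm, and all operator norms stay below $1/2$.

For the same reason, the final operator $L^{(r+1)}$ can be made to have two properties. All the vectors $L^{(r+1)}(y_i^{r+1}-z_r)$ are as small as desired, and $L^{(r+1)}$ is as close as desired to $L^{(r)}$ on any prescribed finite set. We can thus ensure (4.7) at the next stage, together with $\Delta(\theta_{r+1},\theta_r)\le\delta_r/2$.

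Let $L=\lim L^{(r)}$ and $z=\lim y_1^r$. Then $\theta=(L,z)$ is a state, and $\Delta(\theta_r,\theta)\to0$ by (4.7). Hence $\Delta(\theta_r,\theta)\le\delta_r$, and (4.8) holds under $\theta$ for every $r$.

By the reverse Fatou lemma, each $W_i$ is visited infinitely often with probability at least $1-2\gamma$. All these events and the good event occur together with probability at least $1-(2m+1)\gamma>0$. Fubini's theorem and (4.2) give the required linear problem. ∎

**Proof of Theorem 2(ii).** Suppose that on every linear problem there is almost surely a $p\in\Omega$ with $\limsup\|x_n-p\|\le a$. Take $y_1,\dots,y_m\in C$ and $\delta>0$. Apply Lemma 7 with $W_i$ the closed ball of radius $a+2\delta$ about $y_i$. It follows that some point lies within $2a+2\delta$ of every $y_i$.

Thus the closed balls of radius $2a+2\delta$ centred in $C$ have the finite intersection property. They are weakly compact, so they have a common point, and $r(C)\le2a+2\delta$. Letting $\delta\to0$ gives a contradiction. ∎

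**Completion of the proof of Theorem 3.** Clearly (b) implies (c) and (d). If (a) fails, some intersection $C'$ of $C$ with a closed ball is noncompact. Every linear problem on $C'$ is also a linear problem on $C$, and the injective ones keep their solution.

Theorem 1(ii) for $C'$ with $a=0$, together with Lemma 1(ii), excludes (c).

To exclude (d), choose distinct $y_1,y_2\in C'$. Choose parallel half-spaces $W_1,W_2$ at positive distance from each other, with $y_i$ in the interior of $W_i$. A method as in (d) satisfies the hypothesis of Lemma 7 for small $\delta$. But a sequence that visits both half-spaces infinitely often does not converge weakly. ∎

**Proof of Theorem 4.** Either guarantee implies that there is $\kappa>0$ such that, on every injective linear problem, almost surely

$$\{x_n\}\text{ is bounded}\qquad\text{and}\qquad\liminf_n\|x_n\|\ge\kappa\|p\| .$$

Use Section 4.1 with $\gamma=1/4$ and $\nu=1/2$, and start from $\theta_0=(L_0,0)$.

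Given a strict $\theta_r=(L^{(r)},z_r)$, put $v_j=z_r+Re_j$, where $\kappa(R-\|z_r\|-\gamma)>r$. For each $j$, (4.2) gives an index $n_r\ge r$ with

$$\Pr\nolimits_{(L^{(r)},v_j)}(\|x_{n_r}\|>r)>1/2 .$$

Take $j$ large and apply Lemma 5 with $\hat\theta=(L^{(r)},v_j)$. By Lemma 3, the inequality passes to a strict $\theta_{r+1}$ as close to $\theta_r$ as desired.

Lemma 6 now gives a state with injective operator under which $\{x_n\}$ is unbounded with probability at least $1/2$. The good event has probability at least $3/4$. Hence, on some injective linear problem, $\{x_n\}$ is unbounded with positive probability. This is a contradiction. ∎

## 5 Examples

In this section $k=\lfloor1/\eta\rfloor$.

**Example 1.** Let $C$ be the unit ball of an infinite dimensional space, the feasible set in Examples 2 and 3 of [7]. By (2.1), $s_\varepsilon^m(C)$ is the ball of radius $\sqrt{1-m\varepsilon^2}$ if $m\varepsilon^2\le1$, and is empty otherwise. The optimal accuracy is therefore $1/(2\sqrt k)$.

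Randomization gives no improvement over the deterministic value $1/2$ as long as the required success probability exceeds $1/2$. No method can guarantee a limiting error of $0.01$ on all problems with probability greater than $1/2500$. These are worst-case statements about the class, and do not concern the particular data tested in [7].

**Example 2.** Let $C=\{x\in\ell_2:\|x\|_1\le1\}$. If $x_j\rightharpoonup x$ in $C$, then

$$\|x_j\|_1=\|x\|_1+\|x_j-x\|_1+o(1).$$

Together with the sequences obtained by adding $\varepsilon$ to a distant coordinate, this shows that $s^m_\varepsilon(C)=(1-m\varepsilon)C$ if $m\varepsilon\le1$, and that it is empty otherwise. The optimal accuracy is $1/(2k)$. Thus both bounds in Lemma 1(ii) are attained.

**Example 3.** Let $C=\{x\in\ell_2:\sum_ix_i^2/\sigma_i^2\le1\}$, where $\sigma_i>0$ and $\sigma_i\downarrow\sigma_\infty$. If $\sigma_\infty=0$, then $C$ is compact and strong convergence is attainable.

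If $\sigma_\infty>0$, the computation of Example 1 gives the optimal accuracy $\sigma_\infty/(2\sqrt k)$. By Theorem 2, however, the optimal almost sure error relative to a single solution is $\sigma_1/2$, no matter how small $\sigma_\infty$ is.

## 6 Conclusions

For common solution problems satisfying A1–A5 on a bounded closed convex subset of a separable Hilbert space, we have determined the limiting accuracy that scalar evaluations can guarantee. It is given by the Szlenk derivations of the feasible set, and it is the same for convex quadratic problems as for the whole class. An algorithm that halves the tail of a weakly accurate iterate comes arbitrarily close to it.

Outside boundedly compact sets, no method based on these evaluations alone converges, even weakly, on every problem of the class. A convergent implementation must therefore use additional structure or information, such as the norms in Remark 1.

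## References

[1] A.B. Bakushinskii. Remarks on choosing a regularization parameter using the quasi-optimality and ratio criterion. *USSR Comput. Math. Math. Phys.*, **24**(4):181–182, 1984.

[2] J. Banaś and K. Goebel. *Measures of Noncompactness in Banach Spaces.* Marcel Dekker, New York, 1980.

[3] H.H. Bauschke, J. Chen and X. Wang. A projection method for approximating fixed points of quasi nonexpansive mappings without the usual demiclosedness condition. *J. Nonlinear Convex Anal.*, **15**:129–135, 2014.

[4] J. Ben-Artzi, M.J. Colbrook, A.C. Hansen, O. Nevanlinna and M. Seidel. Computing spectra – On the solvability complexity index hierarchy and towers of algorithms. arXiv:1508.03280.

[5] E. Blum and W. Oettli. From optimization and variational inequalities to equilibrium problems. *Math. Student*, **63**:123–145, 1994.

[6] O. Güler. On the convergence of the proximal point algorithm for convex minimization. *SIAM J. Control Optim.*, **29**:403–419, 1991.

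[7] D.V. Hieu. Strong convergence of a new hybrid algorithm for fixed point problems and equilibrium problems. *Math. Model. Anal.*, **24**(1):1–19, 2019.

[8] H.S. Hundal. An alternating projection that does not converge in norm. *Nonlinear Anal.*, **57**:35–61, 2004.

[9] G.J. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.*, **29**:341–346, 1962.

[10] A.S. Nemirovsky and D.B. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, New York, 1983.

[11] E. Neumann. Computational problems in metric fixed point theory and their Weihrauch degrees. *Log. Methods Comput. Sci.*, **11**(4), 2015. arXiv:1506.05127.

[12] L. Pitt. Probabilistic inductive inference. *J. ACM*, **36**(2):383–433, 1989.

[13] T.I. Seidman. Nonconvergence results for the application of least-squares estimation to ill-posed problems. *J. Optim. Theory Appl.*, **30**:535–547, 1980.

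[14] W. Szlenk. The non-existence of a separable reflexive Banach space universal for all separable reflexive Banach spaces. *Studia Math.*, **30**:53–61, 1968.

[15] S. Takahashi and W. Takahashi. Viscosity approximation methods for equilibrium problems and fixed point problems in Hilbert spaces. *J. Math. Anal. Appl.*, **331**(1):506–515, 2007.

[16] J.F. Traub, G.W. Wasilkowski and H. Woźniakowski. *Information-Based Complexity.* Academic Press, Boston, 1988.

[17] P.T. Vuong, J.J. Strodiot and V.H. Nguyen. On extragradient-viscosity methods for solving equilibrium and fixed point problems in a Hilbert space. *Optimization*, **64**(2):429–451, 2015.
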